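\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\GNE}{GNE}
\DeclareMathOperator{\dv}{div}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\title{Generalized Bayesian Nash Equilibrium with Shared Constraints:\\ Uniqueness and Selection by Vanishing Noise}
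\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game with shared constraints typically has a continuum of generalized Nash equilibria (GNEs). An example of Tao and Xu shows that a continuum can persist for generalized Bayesian Nash equilibria (GBNEs), where each player imposes the constraints in expectation given its private type. We identify the cause: in that example every type of every player expects the resource to be fully used. For generic concave games with any number of shared linear constraints, we prove that every GBNE at which this happens for no resource is isolated. For a class of aggregative games with one resource, including all Cournot games with linear demand and convex costs, such a GBNE is unique. We then let the players in these games observe a multidimensional state with small private errors, and assume that the resource is abundant in some state. As the errors vanish, the equilibrium converges to a selection of complete-information GNEs, namely the unique one that minimizes a Dirichlet integral determined by the prior and the error covariance. The limit is in general not the variational equilibrium. For instance, when only the capacity is uncertain and the errors are independent, a moderate shortage is divided in proportion to the precisions of the players' signals.
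\end{abstract}

\textbf{MSC codes.} 91A27, 91A10, 90C33, 49J40

\section{Introduction}

In a generalized Nash game with shared constraints, the players draw on common resources, and each may use only what its rivals leave. The model has many applications \cite{FK}, but it rarely makes a definite prediction. When a constraint binds, a small transfer of the resource between two rationed players usually produces another generalized Nash equilibrium (GNE). Dorsch, Jongen and Shikhman \cite{DJS} showed that, with $n$ players and $k$ active shared constraints, the Fritz John points and their multipliers generically form a manifold of dimension $(n-1)k$.

The usual response is to impose further conditions. Rosen \cite{Rosen} fixed the ratios of the players' multipliers, and equal multipliers give the variational equilibrium \cite{FK,KS}. Such equilibria are unique under strict monotonicity \cite{Rosen} and are generically isolated \cite{Shikhman}. Alternatively, a designer may select an equilibrium by optimizing a criterion of its own \cite{BAG,HNB}. As Hall, Nax and Bolognani \cite{HNB} stress, equality of multipliers does not follow from the players' individual decisions.

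Tao and Xu \cite{TX} introduced the generalized Bayesian Nash equilibrium (GBNE), in which each player has a private type and imposes its constraints in conditional expectation. They proved that a continuous GBNE exists. They also proved uniqueness, under a monotonicity condition like that of Ui \cite{Ui}, when feasible sets do not depend on the rivals' actions. For a shared constraint, however, they found a strongly monotone Cournot game with a continuum of GBNEs. This suggests that private information does not reduce the indeterminacy.

In this paper we show that it does, and we determine which GNE remains as the private information becomes accurate. The idea of selecting an equilibrium by small private errors is that of the global games of Carlsson and van Damme \cite{CvD}. Frankel, Morris and Pauzner \cite{FMP} extended it to games with strategic complementarities and found that the limit can depend on the noise. Their arguments use iterated dominance with fixed action sets. Here the feasible sets are endogenous, the actions compete for a resource, and the equilibria form a continuum. Another precursor is Nash's smoothing of the demand game \cite{Nash}, which perturbs the payoffs near the feasibility frontier; see \cite{RTE} for a recent penalization approach to generalized games. To our knowledge, the results below have no counterpart in these works.

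The paper makes three contributions.
\begin{enumerate}
\item[(a)] \textbf{Generic finiteness.} Call a resource \emph{exhausted} if its expected use equals its expected capacity. For generic concave games with vector actions and any number of shared linear constraints, every GBNE that exhausts no resource is isolated (Theorem~\ref{thm:finite}). If each resource is regarded as abundant by some type, however unlikely, there are only finitely many GBNEs. No monotonicity is assumed.

\item[(b)] \textbf{Uniqueness with action-dependent feasible sets.} For a class of aggregative games with one resource, we show that the whole equilibrium set is the solution set of one monotone variational inequality (VI). The equilibrium is unique unless the resource is exhausted, and in that case equilibria differ only by constant transfers (Theorem~\ref{thm:unique}). The example of \cite{TX} falls under the second alternative.

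\item[(c)] \textbf{Selection of a GNE.} Our main result, Theorem~\ref{thm:main}, concerns the same class. Player $i$ observes $\omega+\ep\xi_i$, where $\omega\in\R^d$ is the state, and the constraint is slack in some state. As $\ep\to0$, the equilibrium converges to the unique solution of
\[
\min_y\ \E\Big[\Big(\sum_{i=1}^n\nabla y_i(\omega)^T\xi_i\Big)^2\Big]
\quad\text{s.t.}\quad y(\omega)\text{ is a GNE at }\omega\text{ for a.e.\ }\omega .
\]
Thus the players reach the selection of GNEs whose total use of the resource is least sensitive to their errors. The limit is unchanged when individual utilities are rescaled, and it can differ from the variational equilibrium even in a symmetric duopoly.
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:unique} treats finiteness and uniqueness. Section~\ref{sec:limit} proves the selection theorem, and Section~\ref{sec:appl} works out its consequences.

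\section{The model}\label{sec:model}

Let $N:=\{1,\dots,n\}$, $n\ge2$, be the set of players. The state $\omega$ and the type profile $\theta=(\theta_1,\dots,\theta_n)$ are random vectors with a commonly known joint law. Player $i$ observes $\theta_i$ and chooses $a_i$ in a compact convex set $\A_i\subset\R^{n_i}$. Its utility $u_i(a,\omega)$ is bounded and measurable. The players share $m$ resources through the constraints $\sum_jG_ja_j\le c(\omega)$, where $G_j\in\R^{m\times n_j}$ and $c$ is bounded and measurable.

We write $\A:=\prod_i\A_i$, $\E_i:=\E[\,\cdot\,|\theta_i]$ and $\|Z\|_2:=(\E Z^2)^{1/2}$. A strategy is a measurable map $f_i$ from types to $\A_i$. Strategies that agree almost surely are identified.

\subsection{GBNE with shared constraints}

\begin{definition}[GBNE \cite{TX}]\label{def:gbne}
A strategy profile $f$ is a GBNE if, for each $i\in N$ and almost every $\theta_i$, the action $f_i(\theta_i)$ solves
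\begin{equation}\label{eq:gbne}
\max_{a_i\in\A_i}\ \E_i\,u_i(a_i,f_{-i}(\theta_{-i}),\omega)
\quad\text{s.t.}\quad G_ia_i\le\E_i\Big[c(\omega)-\sum_{j\ne i}G_jf_j(\theta_j)\Big].
\end{equation}
\end{definition}

Once $\omega$ is integrated out, this is the model of \cite{TX} with the same linear constraint function for all players. Let
\[
Z:=\sum_jG_jf_j(\theta_j)-c(\omega),\qquad h_i:=\E_iZ,
\]
with components $Z_k$ and $h_{ik}$. Resource $k$ is \emph{exhausted} at $f$ if $\E Z_k=0$. The following observation is in the spirit of Aumann's agreement theorem \cite{Aumann}.

\begin{lemma}[Agreement on slackness]\label{lem:agree}
Let $f$ be a GBNE. If resource $k$ is exhausted, then $h_{ik}=0$ a.s.\ for every $i$. Otherwise $h_{ik}<0$ with positive probability for every $i$.
\end{lemma}

\begin{proof}
For every $i$ we have $h_{ik}\le0$ and $\E h_{ik}=\E Z_k$.
\end{proof}

\subsection{Aggregative games}\label{sec:agg}

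The uniqueness and selection theorems concern the following class.

\begin{assumption}[Aggregative game]\label{ass:agg}
(a) $\A_i=[0,\bar a_i]$, and the only shared constraint is $\sum_ja_j\le c(\omega)$, where $c\ge0$. Put $\bar a:=\sum_j\bar a_j$.
(b) $\partial u_i/\partial a_i=\mu_i(a_i,\sum_ja_j,\omega)$, where $\mu_i(a,X,\omega)$ is bounded, measurable, and continuously differentiable in $(a,X)\in[0,\bar a_i]\times[0,\bar a]$.
(c) There are constants $\alpha_i\ge0$ and $\beta_i,\gamma_i>0$ such that
\[
\partial_a\mu_i\le-\gamma_i,\qquad|\partial_X\mu_i+\beta_i|\le\alpha_i,\qquad
\kappa:=\sum_i\kappa_i<1,\quad\text{where }\kappa_i:=\frac{\alpha_i^2}{4\beta_i\gamma_i}.
\]
\end{assumption}

\begin{example}[Cournot and resource-sharing games]\rm
If $u_i=a_iP(X,\omega)-C_i(a_i,\omega)$ with $X=\sum_ja_j$, then $\mu_i=P+a\,\partial_XP-\partial_aC_i$. For $P=P_0(\omega)-\beta X$ and smooth convex costs, condition (c) holds with $\kappa=0$ for every $n$. It continues to hold for moderately curved demand. If $u_i$ does not depend on $a_{-i}$ and is uniformly strongly concave, then (c) holds with $\alpha_i=\beta_i$ small.
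\end{example}

Problem \eqref{eq:gbne} is infeasible for a type that expects its rivals alone to exceed the capacity. We let such a type abstain. Precisely, $f$ is an \emph{extended GBNE} if Definition~\ref{def:gbne} holds after the action $0$ is added to every feasible set. The GBNEs are the extended GBNEs with $h_i\le0$ for all $i$. The two notions coincide when feasible sets are always nonempty, as is assumed in \cite[Assumption 3.1(e)]{TX}. This is so if $c\ge\bar a-\bar a_i$ for all $i$.

We identify $f$ with the random vector $x=(f_i(\theta_i))_{i\in N}$. The profiles then form a closed, bounded and convex subset $K$ of the Hilbert space $\prod_iL^2(\sigma(\theta_i))$, with $\langle x,x'\rangle:=\sum_i\E[x_ix_i']$. For $x\in K$ let
\[
X:=\sum_jx_j,\qquad M_i:=\E_i\,\mu_i(x_i,X,\omega),\qquad R_i(x):=\max\{h_i,\,-M_i/\beta_i\}.
\]
Condition (c) gives $\alpha_i<\beta_i+\gamma_i$, so $u_i$ is concave in $a_i$. Hence $x$ is an extended GBNE if and only if, a.s.\ and for all $i$,
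\begin{equation}\label{eq:foc}
x_i>0\ \Rightarrow\ (h_i\le0\text{ and }M_i\ge0),\qquad
x_i<\bar a_i\ \Rightarrow\ (h_i\ge0\text{ or }M_i\le0).
\end{equation}
Moreover, let $a,a'\in\A_i$ be functions of $\theta_i$, and let $X,X'\in[0,\bar a]$ be any random variables. Changing one argument of $\mu_i$ at a time gives
\begin{equation}\label{eq:mv}
\begin{gathered}
\E_i\,\mu_i(a,X,\omega)-\E_i\,\mu_i(a',X',\omega)=-\Gamma_i(a-a')-\beta_i\E_i[X-X']+\vartheta_i,\\
\text{with}\quad\Gamma_i\ge\gamma_i,\qquad\|\vartheta_i\|_2\le\alpha_i\|X-X'\|_2 .
\end{gathered}
\end{equation}
In \cite{TX} the GBNE model is written as a quasi-variational inequality. For aggregative games it is in fact a monotone VI on a fixed set.

\begin{proposition}[Monotone VI formulation]\label{prop:vi}
Under Assumption~\ref{ass:agg}, the following assertions hold.
\begin{itemize}
\item[(i)] $x\in K$ is an extended GBNE if and only if $\langle R(x),x'-x\rangle\ge0$ for all $x'\in K$.
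\item[(ii)] $\langle R(x)-R(x'),x-x'\rangle\ge(1-\kappa)\|X-X'\|_2^2$ for all $x,x'\in K$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i). Conditions \eqref{eq:foc} say that $R_i(x)\le0$ where $x_i>0$, and that $R_i(x)\ge0$ where $x_i<\bar a_i$. This is the pointwise form of the VI.

Part (ii). Let $\delta_i:=x_i-x_i'$. The increment of a maximum of two numbers lies between the increments of the two numbers. By \eqref{eq:mv}, there is therefore a random $t\in[0,1]$ with
\[
R_i(x)-R_i(x')=\E_i[X-X']+t\,(\Gamma_i\delta_i-\vartheta_i)/\beta_i .
\]
Since $\delta_i(\Gamma_i\delta_i-\vartheta_i)\ge-\vartheta_i^2/(4\gamma_i)$, we obtain
\[
\E[(R_i(x)-R_i(x'))\delta_i]\ge\E[(X-X')\delta_i]-\kappa_i\|X-X'\|_2^2 .
\]
Summing over $i$ proves the claim.
\end{proof}

\section{Finiteness and uniqueness of GBNE}\label{sec:unique}

\subsection{Generic finiteness in general games}

Assumption~\ref{ass:agg} is not used in this subsection.

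\begin{assumption}\label{ass:gen}
(a) $\omega=\theta$, and $\theta$ has a continuous positive density on $\Theta=\prod_i\Theta_i$, where each $\Theta_i$ is compact and convex with nonempty interior. (b) Each $\A_i$ is a polytope with nonempty interior.
\end{assumption}

Let $\eta_i(\theta_{-i}|\theta_i)$ denote the conditional density. With the density and the matrices $G_j$ fixed, a game $g=(u,c)$ is a point of the separable Banach space
\[
\G:=C(\Theta;C^2(\A))^n\times C(\Theta;\R^m).
\]
For an integer $l\ge1$, let $\G_l$ be the closed set of games with $-lI\preceq\nabla^2_{a_ia_i}u_i\preceq-I/l$ on $\A\times\Theta$ for all $i$. Then $\G_0:=\bigcup_l\G_l$ is the open set of games in which every utility is strongly concave in the player's own action.

We use the notion of genericity of \cite{HSY}. A Borel set $S\subset\G$ is \emph{shy} if some compactly supported probability measure vanishes on every translate of $S$. A countable union of shy sets is shy, and a shy set has dense complement.

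\begin{lemma}[Lipschitz continuity of the best response]\label{lem:lip}
Fix $l$. Let $J\subset\{1,\dots,m\}$ and $r\in\R^m$ be such that $P_J(r):=\{a\in\A_i:(G_ia)_k\le r_k,\ k\in J\}$ is nonempty. Let $F$ be the gradient of a $C^2$ function on $\A_i$ whose Hessian lies between $-lI$ and $-I/l$, and let $b_{i,J}(F,r)$ be the maximizer of that function on $P_J(r)$. Then there is a constant $L$ such that, for all $i$, $J$ and all such pairs,
\[
|b_{i,J}(F,r)-b_{i,J}(F',r')|\le L(\|F-F'\|_\infty+|r-r'|).
\]
\end{lemma}

\begin{proof}
This is known; see \cite{Yen}. We recall the argument. The projection $\Pi(z,r)$ of $z$ onto $P_J(r)$ is single-valued on a convex domain, and its graph is a finite union of polyhedra. Such a map is Lipschitz \cite{Robinson}. The point $b_{i,J}(F,r)$ is the fixed point of $a\mapsto\Pi(a+l^{-3}F(a),r)$. This map is a contraction with factor $(1-l^{-4})^{1/2}$ and is Lipschitz in $(F,r)$.
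\end{proof}

\begin{theorem}[Generic finiteness of GBNE]\label{thm:finite}
Under Assumption~\ref{ass:gen}, there is a shy set $S$ such that the following assertions hold for every game in $\G_0\setminus S$.
\begin{itemize}
\item[(i)] Every GBNE that exhausts no resource is isolated, in the sup norm, among all GBNEs.
\item[(ii)] If no GBNE exhausts a resource, there are finitely many GBNEs. This is the case if for each $k$ some type of some player $i$ has $\E_ic_k>\max_{a\in\A}(\sum_jG_ja_j)_k$.
\end{itemize}
\end{theorem}

Deriving determinacy from a Lipschitz form of Sard's theorem is an idea from general equilibrium theory \cite{SZ}. The obstacle here is that a perturbation must keep the constraints shared. Step 2 deals with this.

\medskip
\begin{proof}
Fix $l$. For a game $g$ and a profile $f$, let $T(g,f):=(F_i,r_i)_{i\in N}$, where
\[
F_i(a_i,\theta_i):=\E_i\nabla_{a_i}u_i(a_i,f_{-i}(\theta_{-i}),\theta),\qquad
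r_i(\theta_i):=\E_i\Big[c-\sum_{j\ne i}G_jf_j(\theta_j)\Big].
\]
We use the norm $\max_i(\|F_i\|_\infty+\|r_i\|_\infty)$ for such tuples.

\underline{Step 1.} \emph{Compactness.} The functions $T(g,f)$ are equicontinuous as $f$ ranges over all profiles and $g$ over a compact set. The set of $r$ with $P_J(r)\neq\emptyset$ is closed. By Lemma~\ref{lem:lip}, every GBNE of a game in $\G_l$ therefore has a continuous version that solves \eqref{eq:gbne} at every type. We always use this version. The same lemma and the Arzel\`a--Ascoli theorem give the following: if $g^\nu\to g$ in $\G_l$ and $f^\nu$ is a GBNE of $g^\nu$, then a subsequence of $f^\nu$ converges uniformly to a GBNE of $g$.

Let $U=(U_{ik})$ be a family of closed balls $U_{ik}\subset\Theta_i$ with rational centers and positive rational radii. Call a GBNE \emph{$U$-slack} if $h_{ik}<0$ on $U_{ik}$ for all $i,k$. Let $S_{l,U}$ be the set of games in $\G_l$ with infinitely many $U$-slack GBNEs. For integers $\nu,\nu'$, consider the games in $\G_l$ having $\nu$ GBNEs that are at mutual distance at least $1/\nu'$ and satisfy $h_{ik}\le-1/\nu'$ on every $U_{ik}$. These games form a closed set. Hence $S_{l,U}$ is Borel. We show that it is shy.

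\underline{Step 2.} \emph{Moving the players' constraints separately.} Choose continuous functions $\varphi_{ik}\ge0$ on $\Theta_i$ that vanish outside $U_{ik}$ and are not identically zero. Put $\psi_{ik}:=\prod_{j\ne i}\varphi_{jk}(\theta_j)$, so that $\E_i\psi_{ik}$ is continuous and positive. Given continuous $v_i:\Theta_i\to\R^m$, define
\[
\chi^v_k(\theta):=\sum_iv_{ik}(\theta_i)\,\frac{\psi_{ik}}{\E_i\psi_{ik}} .
\]
Every term except the $i$th contains the factor $\varphi_{ik}(\theta_i)$. Therefore
\begin{equation}\label{eq:chi}
\E_i\chi_k^v=v_{ik}(\theta_i)\quad\text{whenever }\theta_i\notin U_{ik}.
\end{equation}

\underline{Step 3.} \emph{Reduction to finite dimension.} Fix a game $g^0=(u^0,c^0)$. Approximate $u_i^0\eta_i$ in $C(\Theta;C^2(\A))$, and $\eta_i$ in $C(\Theta)$, by polynomials. Define $T^0(f)$ by substituting these polynomials in the integrals that define $T(g^0,f)$ and omitting the term $c$. If the approximations are close enough, there is an open ball $\mathcal O$ about $g^0$ such that
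\[
f\mapsto T(g,f)-T^0(f)\quad\text{has Lipschitz constant at most }1/(2L)\text{ for every }g\in\mathcal O .
\]
The map $T^0$ is bounded and Lipschitz. It takes values in the finite-dimensional space $\V$ of tuples $e=(\nabla_{a_i}\pi_i,v_i)_{i\in N}$, where $\pi_i(a_i,\theta_i)$ and $v_i(\theta_i)$ are polynomials of at most some fixed degree and $\pi_i(0,\cdot)=0$. Define the linear map $\iota:\V\to\G$ by $\iota e:=(\pi,\chi^v)$.

Fix $g\in\mathcal O$. Consider the pairs $(e,f)$ such that $g+\iota e\in\G_l$ and $f$ is a $U$-slack GBNE of $g+\iota e$. At type $\theta_i$, the constraints outside $J(\theta_i):=\{k:\theta_i\notin U_{ik}\}$ are inactive, and by concavity they can be dropped. By \eqref{eq:chi},
\[
f_i(\theta_i)=b_{i,J(\theta_i)}\big((T(g,f)+e)_i(\theta_i)\big).
\]
Put $q:=T^0(f)+e\in\V$, so that $T(g,f)+e=T(g,f)-T^0(f)+q$. For two such pairs, Lemma~\ref{lem:lip} gives
\[
\|f-f'\|_\infty\le\tfrac12\|f-f'\|_\infty+L\|q-q'\| .
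\]
Thus $f$, and with it $e=q-T^0(f)$, is a Lipschitz function of $q$. Extend $q\mapsto e$ to a Lipschitz map $\Phi:\V\to\V$. By the area formula \cite{EG}, for every ball $B\subset\V$,
\[
\int_\V\#\big(\Phi^{-1}(e)\cap B\big)\,de=\int_B|\det\nabla\Phi|\,dq<\infty .
\]
Since $q-e$ is bounded, almost every $e$ belongs to only finitely many pairs $(e,f)$.

It follows that $\{e:g+\iota e\in S_{l,U}\cap\mathcal O\}$ is Lebesgue null for every $g\in\mathcal O$. The same holds for every $g\in\G$, because $g+\iota\V$ either misses $\mathcal O$ or can be based at a point of $\mathcal O$. The image under $\iota$ of the uniform distribution on a ball of $\V$ therefore shows that $S_{l,U}\cap\mathcal O$ is shy. Countably many balls $\mathcal O$ cover $\G$. Hence $S:=\bigcup_{l,U}S_{l,U}$ is shy.

\underline{Step 4.} \emph{Conclusion.} Let $g\in\G_0\setminus S$, and let $f$ be a GBNE that exhausts no resource. By Lemma~\ref{lem:agree} and continuity, $f$ is $U$-slack for some $U$. So is every GBNE sufficiently close to $f$. There are finitely many of these, which proves (i). The set of GBNEs is compact by Step 1, so it is finite if all its points are isolated. The last condition in (ii) makes $h_{ik}<0$ on a set of positive probability, so resource $k$ is not exhausted.
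\end{proof}

Finiteness cannot be improved to uniqueness in this generality, even for strongly monotone games.

\begin{example}[Two GBNEs without exhaustion]\rm
Take Harker's game \cite{Harker}, in which $\A_i=[0,10]$,
\[
u_1=34a_1-a_1^2-\tfrac83a_1a_2,\qquad u_2=\tfrac{97}4a_2-a_2^2-\tfrac54a_1a_2 .
\]
It is strongly monotone. Let $\theta$ be uniform on $[-1,1]^2$ and impose $a_1+a_2\le15+\theta_2$. The unconstrained best responses are $17-\frac43\E f_2$ and $\frac{97}8-\frac58\E f_1$. Hence $(5,9)$ and $(10,\min\{47/8,\,5+\theta_2\})$ are both GBNEs. In each, the expected use is less than $15$.
\end{example}

\subsection{Existence and uniqueness in aggregative games}

\begin{theorem}[Uniqueness of GBNE with a shared constraint]\label{thm:unique}
Under Assumption~\ref{ass:agg}, the following assertions hold.
\begin{itemize}
\item[(i)] The extended GBNEs form a nonempty convex set, and all have the same total use $X$ almost surely.
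\item[(ii)] Suppose that $\theta$ has a density which is positive on a connected open set and zero elsewhere. Then any two extended GBNEs differ by a constant vector $(t_1,\dots,t_n)$ with $\sum_it_i=0$. If the resource is not exhausted, the extended GBNE is unique.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). The operator $R$ is continuous by bounded convergence, and monotone by Proposition~\ref{prop:vi}. A continuous monotone VI on a nonempty, closed, bounded and convex subset of a Hilbert space has a nonempty convex solution set \cite[Chapter III]{KiSt}. Two solutions satisfy $\langle R(x)-R(x'),x-x'\rangle\le0$, so $X=X'$.

Part (ii). By Part (i), $\sum_j(f_j-f_j')(\theta_j)=0$ a.e.\ on the open set. On any product of balls contained in that set, Fubini's theorem shows that each summand is a.e.\ constant. By connectedness, $x_j-x_j'$ is a.s.\ a constant $t_j$, and $\sum_jt_j=0$.

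If $x\ne x'$, then $t_i>0$ for some $i$. Thus $x_i>0$ and $x_i'<\bar a_i$ a.s. By \eqref{eq:foc}, $h_i\le0$ and $M_i\ge0$. By \eqref{eq:mv}, $M_i'\ge M_i+\gamma_it_i>0$, so \eqref{eq:foc} gives $h_i'\ge0$. But $h_i=h_i'$. Hence $h_i=0$ a.s., and the resource is exhausted.
\end{proof}

\begin{example}[The example of Tao and Xu]\rm
In \cite[Example 3.1]{TX}, the types are independent and uniform on $[1,2]$, and $u_i=(100-a_1-a_2-\theta_i)a_i$. The constraints are $0\le\theta_ia_i\le30$ and $\theta_1a_1+\theta_2a_2\le50$. In the variables $x_i=\theta_ia_i$, the equilibrium conditions are \eqref{eq:foc} with
\[
\mu_i(a,X,\theta)=100-\theta_i-(2/\theta_i-\ln2)\,a-X/\theta_j,\qquad j\ne i,
\]
because $\E[1/\theta_j]=\ln2$. The proof above uses the utilities only through \eqref{eq:foc}. With $\gamma_i=1-\ln2$, $\beta_i=3/4$ and $\alpha_i=1/4$ we get $\kappa<0.14$. Hence the equilibria $x=(\rho,50-\rho)$, $\rho\in[20,30]$, found in \cite{TX} are all the GBNEs. Each of them exhausts the resource.
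\end{example}

\begin{remark}\rm
The bound $\kappa<1$ is sharp. For $\mu_i=X-na$ one may take $(\alpha_i,\beta_i,\gamma_i)=(2,1,n)$, which gives $\kappa=1$. If $c>\bar a$, every constant symmetric profile is then a GBNE.
\end{remark}

\section{Vanishing noise and selection of a GNE}\label{sec:limit}

Throughout this section, Assumption~\ref{ass:agg} holds together with the following.

\begin{assumption}[Noisy observation of the state]\label{ass:noise}
(a) The state lies in a bounded open convex set $\Omega\subset\R^d$ and has a density $p$ that is continuous and positive on $\bar\Omega$.
(b) $\theta_i=\omega+\ep\xi_i$, where $\xi=(\xi_1,\dots,\xi_n)$ has mean zero and is independent of $\omega$. The density of $\xi$ is bounded above and away from zero on a product $\Xi=\prod_i\Xi_i$ of bounded open convex sets, and vanishes outside $\Xi$.
(c) The function $c$ is Lipschitz, and $\mu_i$ is continuously differentiable on $[0,\bar a_i]\times[0,\bar a]\times\bar\Omega$.
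\end{assumption}

The errors may be correlated. Their covariance matrix, with blocks $\Sigma_{ij}:=\E[\xi_i\xi_j^T]$, is positive definite. Let $\GNE(\omega)$ be the set of GNEs of the game in which the state $\omega$ is publicly known. Define
\begin{gather*}
\Sel:=\{y\in H^1(\Omega;\R^n):y(\omega)\in\GNE(\omega)\text{ a.e.}\},\qquad
D_y:=\sum_j\nabla y_j(\omega)^T\xi_j,\\
\D(y,z):=\E[D_yD_z]=\int_\Omega\sum_{i,j}\nabla y_i^T\,\Sigma_{ij}\nabla z_j\;p\,d\omega .
\end{gather*}

\subsection{The complete-information equilibria}

Let $M:[0,\bar a_i]\to\R$ be continuous with difference quotients at most $-\gamma_i$. Denote by $\rt M$ the unique $a\in[0,\bar a_i]$ such that $M(a)\ge0$ if $a>0$, and $M(a)\le0$ if $a<\bar a_i$. For two such functions, with $a=\rt M$ and $a'=\rt M'$,
\begin{equation}\label{eq:root}
a-a'=t\,\big(M(a')-M'(a')\big)/\gamma_i\quad\text{for some }t\in[0,1].
\end{equation}
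Indeed, if $a>a'$, then $M(a)\ge0\ge M'(a')$, and so $\gamma_i(a-a')\le M(a')-M(a)\le M(a')-M'(a')$. The case $a<a'$ is similar.

\begin{lemma}[Structure of the GNE set]\label{lem:gne}
There is a Lipschitz function $Y$ on $\bar\Omega$ with $s:=Y-c\le0$ such that
\[
\GNE(\omega)=\Big\{y:\ 0\le y_i\le\bar y_i(\omega),\ \sum_iy_i=Y(\omega)\Big\},\qquad
\bar y_i(\omega):=\rt\mu_i(\cdot,Y(\omega),\omega).
\]
The functions $\bar y_i$ are Lipschitz, and $\GNE(\omega)=\{\bar y(\omega)\}$ where $s(\omega)<0$. The set $\Sel$ is nonempty and convex.
\end{lemma}

\begin{proof}
We use the classical backward replies $r_i(X,\omega):=\rt\mu_i(\cdot,X,\omega)$ of aggregative games \cite{Selten}. By \eqref{eq:root} they are Lipschitz, and their difference quotients in $X$ are at most $(\alpha_i-\beta_i)_+/\gamma_i\le\kappa_i$. Thus $X-\sum_ir_i(X,\omega)$ has difference quotients at least $1-\kappa$. It is nonpositive at $X=0$ and nonnegative at $X=\bar a$. It therefore has a unique zero $X^0(\omega)$, which is Lipschitz in $\omega$.

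By \eqref{eq:foc}, a profile $y\in\A$ with total $X$ is a GNE if and only if $X\le c$ and $y_i\le r_i(X,\omega)$ for all $i$, with equality for all $i$ when $X<c$. These conditions force $X=Y:=\min\{X^0,c\}$. Also $\sum_i\bar y_i\ge Y$, with equality where $Y<c$. This gives the description of $\GNE(\omega)$ and the convexity of $\Sel$. Finally, $y_i:=\min\{\bar y_i,(Y-\sum_{j<i}\bar y_j)_+\}$ defines a Lipschitz element of $\Sel$.
\end{proof}

The number $X^0(\omega)$ is the total use at the Nash equilibrium of the game without the shared constraint. We call the resource \emph{abundant} at $\omega$ if $X^0(\omega)<c(\omega)$, that is, if $s(\omega)<0$.

\subsection{Comparison of a GBNE with a selection of GNEs}

We want to use $y\in\Sel$ as a strategy profile. Since a signal may fall outside $\Omega$, we reflect it back. Assume without loss of generality that $0\in\Omega$, and let $|\cdot|_\Omega$ be the gauge of $\Omega$. Put $\varrho(t):=t$ on $\bar\Omega$ and $\varrho(t):=t/|t|_\Omega^2$ elsewhere, and let
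\[
\tau_i:=\varrho(\theta_i)\in\bar\Omega .
\]
The map $\varrho$ is Lipschitz on $2\Omega$ and bi-Lipschitz on $2\Omega\setminus\Omega$. Hence $\varphi\circ\varrho\in H^1(2\Omega)$ for $\varphi\in H^1(\Omega)$. We take $\ep$ so small that $\theta_i\in2\Omega$; then $\tau_i$ has a density. All limits below are taken as $\ep\to0$.

\begin{lemma}[First-order expansion]\label{lem:exp}
The following assertions hold.
\begin{itemize}
\item[(i)] If $\varphi\in H^1(\Omega)$, then $(\varphi(\tau_j)-\varphi(\omega))/\ep\to\nabla\varphi(\omega)^T\xi_j$ in $L^2$.
\item[(ii)] If $W^\ep\to\sum_jg_j(\omega)^T\xi_j$ in $L^2$, where $g_j\in L^2(\Omega;\R^d)$, then $\E_iW^\ep\to0$ in $L^2$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i). The quotient equals $\int_0^1\nabla(\varphi\circ\varrho)(\omega+t\ep\xi_j)^T\xi_j\,dt$, and translations are continuous in $L^2$.

Part (ii). Since $\E_i$ is a contraction in $L^2$, it suffices to treat $W^\ep=g(\omega)^T\xi_j$ with $g$ continuous and compactly supported in $\Omega$. Extend $g$ and $p$ by zero. As $\E\xi_j=0$,
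\[
\E[W^\ep\,|\,\theta_i=t]=\frac{\E\big[\big((pg)(t-\ep\xi_i)-(pg)(t)\big)^T\xi_j\big]}{\E\,p(t-\ep\xi_i)} .
\]
The numerator tends to zero uniformly. It vanishes unless $t$ is within $O(\ep)$ of the support of $g$. For such $t$ and small $\ep$, the denominator is at least $\min_{\bar\Omega}p$.
\end{proof}

For each $\ep$, let $f^\ep$ be any extended GBNE. Write $x_i=f_i^\ep(\theta_i)$, $X=\sum_ix_i$ and
\[
V^\ep:=\big(X-Y(\omega)\big)/\ep .
\]
The next estimate is the key step. It requires no regularity of $f^\ep$ or of the boundary of the set $\{s<0\}$.

\begin{lemma}[Comparison inequality]\label{lem:key}
We have $\|V^\ep\|_2=O(1)$ and $\|(x_i-\bar y_i(\omega))_+\|_2=O(\ep)$. Moreover, for every $y\in\Sel$,
\begin{equation}\label{eq:key}
(1-\kappa)\|V^\ep-D_y\|_2^2\le\E[D_y(D_y-V^\ep)]+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $y\in\Sel$ and set
\[
X':=\sum_jy_j(\tau_j),\qquad D^\ep:=\frac{X'-Y(\omega)}{\ep},\qquad
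H_i:=\ep\,\E_iV^\ep=h_i+\E_i|s(\omega)| .
\]
Then $X-X'=\ep(V^\ep-D^\ep)$, and $D^\ep\to D_y$ in $L^2$ by Lemma~\ref{lem:exp}(i). Let $Q:=\|V^\ep-D^\ep\|_2$.

\underline{Step 1.} \emph{The desired action.} Let $\hat x_i$ be the root of $a\mapsto\E_i\,\mu_i(a,X,\omega)$, with $X$ held fixed. By \eqref{eq:foc},
\begin{equation}\label{eq:cases}
x_i\le\hat x_i,\qquad x_i=\hat x_i\text{ where }h_i<0,\qquad x_i=0\text{ where }h_i>0 .
\end{equation}
We compare $\hat x_i$ with $\bar y_i(\tau_i)$. Define
\[
W_i^\ep:=\frac{\mu_i(\bar y_i(\tau_i),X',\omega)-\mu_i(\bar y_i(\tau_i),Y(\tau_i),\tau_i)}{\ep}+\beta_iD^\ep .
\]
The quotient is the inner product of $\ep^{-1}(X'-Y(\tau_i),\,\omega-\tau_i)$ with an average of $\nabla_{(X,\omega)}\mu_i$ along a segment. By Lemma~\ref{lem:exp}(i), each component of the first factor converges in $L^2$ to a variable of the form $\sum_jg_j(\omega)^T\xi_j$. The second factor is bounded and converges in probability to a function of $\omega$. Hence Lemma~\ref{lem:exp}(ii) applies to $W_i^\ep$, and $\zeta_i:=\ep\,\E_iW_i^\ep$ satisfies $\|\zeta_i\|_2=o(\ep)$.

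By \eqref{eq:mv} with $a=a'=\bar y_i(\tau_i)$,
\[
\E_i\,\mu_i(\bar y_i(\tau_i),X,\omega)-\mu_i(\bar y_i(\tau_i),Y(\tau_i),\tau_i)=-\beta_iH_i+\vartheta_i+\zeta_i,\qquad\|\vartheta_i\|_2\le\ep\alpha_iQ .
\]
So \eqref{eq:root} gives, for a random $t\in[0,1]$,
\begin{equation}\label{eq:hat}
\hat x_i-\bar y_i(\tau_i)=t\,(-\beta_iH_i+\vartheta_i+\zeta_i)/\gamma_i .
\end{equation}
Multiplying by $H_i$ and maximizing the resulting quadratic yields
\begin{equation}\label{eq:quad}
(\hat x_i-\bar y_i(\tau_i))H_i\le\frac{(\vartheta_i+\zeta_i)^2}{4\beta_i\gamma_i}.
\end{equation}

\underline{Step 2.} \emph{A pointwise bound.} Let $\delta_i:=x_i-y_i(\tau_i)$ and $v_i:=\bar y_i-y_i\ge0$. We claim that
\begin{equation}\label{eq:point}
\delta_iH_i\le\frac{(\vartheta_i+\zeta_i)^2}{4\beta_i\gamma_i}+v_i(\tau_i)\,\E_i|s(\omega)| .
\end{equation}
We use \eqref{eq:cases} in three cases.

Case 1: $H_i<0$. Then $h_i<0$, so $x_i=\hat x_i$ and $\delta_i\ge\hat x_i-\bar y_i(\tau_i)$. Now apply \eqref{eq:quad}.

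Case 2: $h_i>0$. Then $H_i>0$ and $x_i=0$, so $\delta_iH_i\le0$.

Case 3: $H_i\ge0\ge h_i$. Then $H_i\le\E_i|s(\omega)|$ and $\delta_i\le\hat x_i-\bar y_i(\tau_i)+v_i(\tau_i)$. Again apply \eqref{eq:quad}.

\underline{Step 3.} \emph{The last term of \eqref{eq:point} is negligible.} By Lemma~\ref{lem:gne}, $v_is=0$ a.e.\ in $\Omega$. On the event $\{s(\omega)<0\}$ we therefore have $v_i(\omega)=0$ and $v_i(\tau_i)s(\tau_i)=0$ a.s., whence
\[
v_i(\tau_i)\,|s(\omega)|=\big(v_i(\tau_i)-v_i(\omega)\big)\big(s(\tau_i)-s(\omega)\big).
\]
By Lemma~\ref{lem:exp}(i),
\[
\ep^{-2}\,\E\big[v_i(\tau_i)|s(\omega)|\big]\to\E\big[\mathbf 1_{\{s(\omega)<0\}}(\nabla v_i^T\xi_i)(\nabla s^T\xi_i)\big]=0,
\]
because $\nabla v_i=0$ a.e.\ on the open set $\{s<0\}$.

\underline{Step 4.} \emph{Summation.} Since $\delta_i$ is a function of $\theta_i$ and $\sum_i\delta_i=X-X'$,
\[
\ep^{-2}\sum_i\E[\delta_iH_i]=\E[(V^\ep-D^\ep)V^\ep]=Q^2-\E[D^\ep(D^\ep-V^\ep)] .
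\]
By Steps 1--3, the left-hand side is at most $\sum_i(\alpha_iQ+o(1))^2/(4\beta_i\gamma_i)+o(1)$. Thus
\[
(1-\kappa)Q^2\le\E[D^\ep(D^\ep-V^\ep)]+o(1)(1+Q).
\]
The first term on the right is at most $\|D^\ep\|_2Q$. Hence $Q$ and $\|V^\ep\|_2$ are bounded, and replacing $D^\ep$ by its limit gives \eqref{eq:key}. Finally, \eqref{eq:hat} now shows that $\|\hat x_i-\bar y_i(\tau_i)\|_2=O(\ep)$. Since $x_i\le\hat x_i$ and $\bar y_i$ is Lipschitz, the remaining assertion follows.
\end{proof}

\subsection{Convergence of GBNEs}

We can now prove the main result.

\begin{theorem}[Selection by vanishing noise]\label{thm:main}
Let Assumptions~\ref{ass:agg} and~\ref{ass:noise} hold, and let $f^\ep$ be an extended GBNE for each $\ep>0$. Consider the problem
\begin{equation}\label{eq:dir}
\min_{y\in\Sel}\ \int_\Omega\sum_{i,j}\nabla y_i^T\,\Sigma_{ij}\nabla y_j\;p\,d\omega .
\end{equation}
Then the following assertions hold.
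\begin{itemize}
\item[(i)] Every sequence $\ep\to0$ has a subsequence along which, for some solution $y^*$ of \eqref{eq:dir},
\begin{equation}\label{eq:conv}
f_i^\ep(\theta_i)\to y_i^*(\omega)\ \ (i\in N),\qquad
\frac{\sum_if_i^\ep(\theta_i)-Y(\omega)}{\ep}\to\sum_i\nabla y_i^*(\omega)^T\xi_i\qquad\text{in }L^2 .
\end{equation}
Any two solutions of \eqref{eq:dir} differ by a constant vector.
\item[(ii)] Suppose that the resource is abundant at some state. Then \eqref{eq:dir} has a unique solution $y^*$, the extended GBNE is unique for all small $\ep$, and \eqref{eq:conv} holds as $\ep\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). Steps 1 and 2 recover Sobolev regularity from averaged difference quotients, following an idea of Bourgain, Brezis and Mironescu \cite{BBM}.

\underline{Step 1.} \emph{Compactness.} The law of $(\omega,\xi)$ and the uniform law on $\Omega\times\Xi$ define equivalent $L^2$ norms. Let $\tilde x_j(\omega)$ be the uniform average of $f_j^\ep(\omega+\ep t)$ over $t\in\Xi_j$, and put
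\[
V_j^\ep(\omega,t):=\frac{f_j^\ep(\omega+\ep t)-\tilde x_j(\omega)}{\ep},\qquad
V_0^\ep(\omega):=\frac{\sum_j\tilde x_j(\omega)-Y(\omega)}{\ep}.
\]
The decomposition $V^\ep=V_0^\ep(\omega)+\sum_jV_j^\ep(\omega,\xi_j)$ is orthogonal under the uniform law. By Lemma~\ref{lem:key}, each term is bounded in $L^2$.

Choose $\psi_j\in C_c^\infty(\Xi_j)$ with integral one, and let $z_j^\ep(\omega):=\int f_j^\ep(\omega+\ep t)\psi_j(t)\,dt$. This function is smooth. Since $\int\nabla\psi_j=0$,
\[
z_j^\ep-\tilde x_j=\ep\int V_j^\ep(\cdot,t)\psi_j(t)\,dt,\qquad
\nabla z_j^\ep=-\int V_j^\ep(\cdot,t)\nabla\psi_j(t)\,dt .
\]
Hence $z_j^\ep$ is bounded in $H^1(\Omega)$, and $\|x_j-z_j^\ep(\omega)\|_2=O(\ep)$. By Rellich's theorem we may pass to a subsequence along which $x_j\to z_j(\omega)$ in $L^2$ for some $z\in H^1(\Omega;\R^n)$. We may also assume that $V_0^\ep,\dots,V_n^\ep$ converge weakly. The first two assertions of Lemma~\ref{lem:key} give $\sum_jz_j=Y$ and $0\le z_j\le\bar y_j$. Thus $z\in\Sel$.

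\underline{Step 2.} \emph{The weak limit of $V^\ep$.} Let $\varphi\in C_c^\infty(\Omega)$, and let $\psi$ be a bounded function on $\Xi_j$ with integral zero. For small $\ep$, the integral $\int_\Omega(f_j^\ep\varphi)(\omega+\ep t)\,d\omega$ does not depend on $t\in\Xi_j$. Therefore
\begin{align*}
\iint V_j^\ep(\omega,t)\varphi(\omega)\psi(t)\,d\omega\,dt
&=\iint f_j^\ep(\omega+\ep t)\,\frac{\varphi(\omega)-\varphi(\omega+\ep t)}{\ep}\,\psi(t)\,d\omega\,dt\\
&\to-\iint z_j\,(\nabla\varphi^Tt)\,\psi\,d\omega\,dt=\iint(\nabla z_j^Tt)\,\varphi\,\psi\,d\omega\,dt .
\end{align*}
So the weak limit of $V_j^\ep$ differs from $\nabla z_j(\omega)^Tt$ by a function of $\omega$ alone. Consequently $V^\ep$ converges weakly to $D_z+w(\omega)$ for some $w\in L^2(\Omega)$.

\underline{Step 3.} \emph{Optimality.} Since $\xi$ has mean zero and is independent of $\omega$, we have $\E[D_yw(\omega)]=0$. Passing to the limit in \eqref{eq:key} gives
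\begin{equation}\label{eq:minty}
(1-\kappa)\limsup\|V^\ep-D_y\|_2^2\le\D(y,y-z)\qquad\text{for all }y\in\Sel .
\end{equation}
The choice $y=z$ shows that $V^\ep\to D_z$ strongly. Next we use Minty's argument. Replace $y$ in \eqref{eq:minty} by $z+t(y-z)\in\Sel$, divide by $t$, and let $t\downarrow0$. This gives $\D(z,y-z)\ge0$ for all $y\in\Sel$. Hence $y^*:=z$ solves \eqref{eq:dir}, and \eqref{eq:conv} holds.

The integrand of \eqref{eq:dir} is strictly convex in $\nabla y$, and $\Sel$ is convex. So all solutions have the same gradient, and they differ by constants.

Part (ii). Every element of $\Sel$ equals $\bar y$ on the nonempty open set $\{s<0\}$. The solution of \eqref{eq:dir} is therefore unique, and the whole family converges. Moreover, $\E[X-c(\omega)]\to\E s(\omega)<0$, so the resource is not exhausted for small $\ep$. The density of $\theta$ is positive exactly on the image of $\Omega\times\Xi$ under a surjective linear map, which is an open convex set. Theorem~\ref{thm:unique}(ii) now gives uniqueness of the extended GBNE.
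\end{proof}

\begin{remark}\rm
The utilities enter \eqref{eq:dir} only through the sets $\GNE(\omega)$. The errors enter only through their covariance matrix, up to a scalar factor. The game need not have a potential. The minimization arises because the players' constraints $\E_i[X-c]=0$, where they bind, are the normal equations of a least-squares problem.
\end{remark}

\section{Applications}\label{sec:appl}

We first solve \eqref{eq:dir} when only the capacity is uncertain.

\begin{corollary}[Shortages are shared in proportion to precision]\label{cor:prec}
In the setting of Theorem~\ref{thm:main}, assume: (a) $\Omega=(c_0,c_1)$ and $c(\omega)=\omega$; (b) the utilities do not depend on $\omega$, and $\partial_X\mu_i\le0$; (c) the Nash equilibrium $a^0$ of the game without the shared constraint has total $X^0\in\Omega$; (d) the errors are uncorrelated, with variances $\sigma_i^2$. Let $w_i:=\sigma_i^{-2}/\sum_j\sigma_j^{-2}$. If $w_i(X^0-c_0)\le a_i^0$ for all $i$, then for every prior $p$,
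\[
y_i^*(\omega)=a_i^0-w_i\,(X^0-\omega)_+ .
\]
\end{corollary}

\begin{proof}
Here $Y=\min\{X^0,\omega\}$, and (b) gives $\bar y_i\ge a_i^0$. So the stated function belongs to $\Sel$. Every $y\in\Sel$ satisfies $\sum_iy_i'=Y'$. Under this constraint, $\sum_i\sigma_i^2(y_i')^2$ is minimized pointwise by $y_i'=w_iY'$.
\end{proof}

\begin{example}[Symmetric Cournot duopoly]\rm
Let $u_i=(90-a_1-a_2)a_i$ and $\A_i=[0,40]$, and let the capacity lie in $(45,70)$. Feasible sets are always nonempty, so extended GBNEs are GBNEs in the sense of \cite{TX}. We have $a^0=(30,30)$. At capacity $50$, the GNEs are $(t,50-t)$ with $10\le t\le40$, and the variational equilibrium is $(25,25)$. If $\sigma_2=2\sigma_1$, then $w=(4/5,1/5)$ and the selected GNE is $(22,28)$. The better informed firm bears four fifths of the shortage, although both firms' errors vanish in the limit.
\end{example}

In general the selection at one state depends on the games played at other states. This dependence is unavoidable, as in the results of Kajii and Morris \cite{KM} and Weinstein and Yildiz \cite{WY} for games without shared constraints.

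\begin{corollary}[Every GNE can be selected]\label{cor:any}
Let $a^*$ be a GNE of a complete-information game satisfying Assumption~\ref{ass:agg}, and let $\delta>0$. There is a family of games satisfying the hypotheses of Theorem~\ref{thm:main}(ii) that coincides with the given game with probability at least $1-\delta$ and has $y^*\equiv a^*$.
\end{corollary}

\begin{proof}
Let $\Omega=(0,3)$, and let $p$ give mass at least $1-\delta$ to $(0,1]$. Choose a smooth $\chi:[0,3]\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. Put $\lambda_i:=\big(\mu_i(a_i^*,\sum_ja_j^*)\big)_+$. At state $\omega$, use the utilities $u_i(a)-\chi(\omega)\lambda_ia_i$ and the capacity $c+(\omega-2)_+$. Then $a^*$ satisfies \eqref{eq:foc} at every state, and the constraint is slack for $\omega>2$. The constant selection $a^*$ gives the value zero in \eqref{eq:dir}.
\end{proof}

Thus, when such a game has several GNEs, none of them is robust to all small perturbations of information. This includes the variational equilibrium.

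We do not prove convergence outside the aggregative class. The last result shows, however, that in any game a limit must obey the Euler--Lagrange equation of the Dirichlet integral wherever two players are constrained.

\begin{proposition}[Necessary condition in general games]\label{prop:el}
Consider model \eqref{eq:gbne} with arbitrary utilities and any number of resources. Assume: (a) Assumption~\ref{ass:noise}(a),(b) holds with $p\in C^1(\Omega)$ and independent $\xi_1,\dots,\xi_n$; (b) $f^\ep$ are GBNEs with $f_l^\ep(\theta_l)\to y_l(\omega)$ in $L^2$ for all $l\in N$; (c) $h_{ik}$ and $h_{jk}$ vanish for almost all types in an open set $O\subset\Omega$. Let $z_l:=(G_ly_l)_k$. Then
\[
\int z_i\dv(p\,\Sigma_{ii}\nabla\varphi)\,d\omega=\int z_j\dv(p\,\Sigma_{jj}\nabla\varphi)\,d\omega\qquad\text{for all }\varphi\in C_c^\infty(O).
\]
In particular, if $p$ is constant and $\Sigma_{ll}=\sigma_l^2I$, then $\sigma_i^2z_i-\sigma_j^2z_j$ is harmonic in $O$.
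\end{proposition}

\begin{proof}
By (c), $\E[Z_k\varphi(\theta_i)]=\E[Z_k\varphi(\theta_j)]=0$ for all $\varphi\in C_c^\infty(O)$. By (b), $Z_k$ converges in $L^2$ to a function of $\omega$, which must therefore vanish on $O$. Let $\bar\varphi_i(\omega):=\E[\varphi(\theta_i)|\omega]$. For small $\ep$, the function $\bar\varphi_i-\bar\varphi_j$ is $O(\ep^2)$ and is supported in $O$. Hence $\E[Z_k(\bar\varphi_i-\bar\varphi_j)]=o(\ep^2)$, and so
\[
\E[Z_k(\varphi(\theta_i)-\bar\varphi_i(\omega))]-\E[Z_k(\varphi(\theta_j)-\bar\varphi_j(\omega))]=o(\ep^2).
\]
The signals are independent given $\omega$, so only player $i$'s term of $Z_k$ contributes to the first expectation. With $\xi_i'$ an independent copy of $\xi_i$, that expectation equals
\[
\int(G_if_i^\ep(t))_k\ \E\big[p(t-\ep\xi_i)\big(\varphi(t)-\varphi(t-\ep\xi_i+\ep\xi_i')\big)\big]\,dt .
\]
By Taylor's formula, the inner expectation is $-\ep^2\dv(p\,\Sigma_{ii}\nabla\varphi)(t)+o(\ep^2)$ uniformly in $t$, and it vanishes outside a fixed compact subset of $O$. By (b) and the continuity of translations, $f_i^\ep\to y_i$ in $L^2_{\rm loc}(\Omega)$. The same statements hold for $j$. Dividing by $\ep^2$ and letting $\ep\to0$ completes the proof.
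\end{proof}

\end{document}
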